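# The Limits of Generative Correlation Manifolds: Gaussian Synthetic Data Must Distort Total Correlation Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data is useful only if it retains the dependencies of its source. Generative Correlation Manifolds (GCM) reproduce higher-order Pearson correlations by transforming Gaussian noise, and their authors ask whether measures such as mutual information can be preserved too. We determine how far the approach can go for total correlation, the multivariate form of mutual information. We allow the generator any covariance matrix, any number of latent coordinates per feature, invertible transformations of each feature, and a global rescaling. We construct binary datasets on which every such generator still distorts some total correlation of order at most $k$ by a factor $2^{\Omega(k)}$. A factor $2^k$ is always achievable. The distortion remains unbounded under any additive allowance of $o(k)$ bits. The proof combines a dimension-free determinant inequality with an exponentially sparse subset of $\mathbb F_2^M$ that surrounds every point of the space.

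## 1 Introduction

Analysts who receive synthetic data expect dependent features to remain dependent and independent features to remain independent. Gaussian generators are attractive for this purpose because they are fast and easy to analyze.

D'Hondt, Punter and Papapetrou [1] propose such a generator, GCM, which multiplies Gaussian noise by a Cholesky factor of the source correlation matrix. Their guarantee concerns multipole correlations, which are functions of that matrix. Their first open direction is to preserve other kinds of dependence, including mutual information. The natural higher-order target is *total correlation* [2], one of the measures used in multivariate correlation discovery [3].

GCM itself does not preserve total correlation, but it has many possible extensions. One could tune the covariance matrix, add latent coordinates, or settle for approximate values. This paper shows that **the best worst-case distortion of any such extension is $2^{\Theta(k)}$ at order $k$**.

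## 2 Related Work

**Gaussian Entropy Regions.** Shadbakht and Hassibi [4] and Chan, Guo and Yeung [5] study which entropy profiles Gaussian vectors can produce. Their results imply that, up to rescaling and limits, Gaussians reproduce all total correlations of any three features exactly.

Gaussian profiles are closed under a duality, given by inverting the covariance matrix. Kaced [6] shows that general profiles on five variables are not, and [7] extends this to four. Exact reproduction therefore fails in general. Boege and Bouthat [8] give sharp determinant inequalities for four scalar variables. These results concern a fixed number of features, and we know of no earlier distortion bound that grows with the order.

**Rank-Based Lower Bounds.** Linear dependence over $\mathbb F_2$ and over $\mathbb R$ obey different inequalities [9]. Razborov's rank method [10] gives lower bounds for monotone span programs [11] and multilinear secret sharing [12]. Pitassi and Robere [13] use it to separate span programs over different characteristics exponentially.

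Their work is the closest in technique. The linear-algebraic outline of our inequality is a form of the rank method. Our construction is inspired by their lifting argument and by the use of expanding parity systems in proof complexity [14].

**Our Contribution.** Two obstacles prevent a direct use of those results.

1. Gaussian total correlations are log-determinants rather than ranks, and the generator controls both the dimension and the conditioning. We prove an inequality that depends on neither.
2. The sets rejected by a span program need not be independent, so their total correlation need not be small. We give a construction in which the corresponding sets are fully independent.

The proofs use only standard facts from linear algebra, information theory and combinatorics.

## 3 The Challenge of Capturing Total Correlation

**Total Correlation:** For random features $X_1,\dots,X_n$ and $T\subseteq[n]$, the total correlation $\mathrm{TC}_X(T)$ is the Kullback–Leibler divergence of the law of $X_T$ from the product of its marginals. Its *order* is $|T|$. For discrete features,
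$$\mathrm{TC}_X(T)=\sum_{i\in T}H(X_i)-H(X_T).$$
It is nonnegative, monotone in $T$, and superadditive on disjoint sets. It vanishes exactly on independent sets of features. We measure it in bits and identify a dataset with the law of a uniformly random row.

**The Parity Obstacle:** Two random bits and their parity are pairwise independent but jointly dependent. No Gaussian has this property. However, consider three Gaussians whose pairwise correlations approach $-1/2$. Their pairwise mutual informations stay bounded while their total correlation tends to infinity. After rescaling, they imitate the three bits arbitrarily well.

A limitation that is intrinsic to Gaussian dependence should therefore survive rescaling and a small additive error. We grant the generator both.

## 4 Methodology: The Enclosure Method

**Problem Formulation.** A *Gaussian generator* draws a nondegenerate Gaussian vector $G=(G_1,\dots,G_n)$, whose blocks $G_i$ have arbitrary finite dimensions. It outputs the row $(f_1(G_1),\dots,f_n(G_n))$, where each $f_i$ is an injective Borel map. This class includes GCM and Gaussian copulas with continuous marginals.

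Injective maps preserve total correlation, so only $G$ matters. We evaluate the law of a generated row and charge nothing for sampling error.

**Objective.** The generator *$(K,\eta)$-preserves* a dataset $D$ up to order $k$ if there is a scale $\alpha>0$ such that
$$\mathrm{TC}_D(T)-\eta\;\le\;\alpha\,\mathrm{TC}_G(T)\;\le\;K\,\mathrm{TC}_D(T)+\eta\qquad\text{for all }|T|\le k. \tag{1}$$
We call $K$ the *distortion* and $\eta$ the *slack*. Both $G$ and $\alpha$ may depend arbitrarily on $D$.

**Intuition.** Our source satisfies exponentially many parity checks, all generated by $M$ of them. Suppose a generator imitates each check by a real linear relation among its latent coordinates. Taking a Fourier transform over the checks turns these relations into a flow on a graph with vertex set $\mathbb F_2^M$.

The net flow out of a region is determined by its boundary. If one small set of vertices surrounds many regions, then a few relations must determine many others. This forces the space of real relations to be very large, and the generator overstates the total correlation of the full feature set.

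**Theoretical Foundation.** Our main result is the following.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $2\le k\le n$.*

*(a) For every $\eta$ with $1/k\le\eta\le ck$, there is a dataset with $n$ binary features such that every Gaussian generator that $(K,\eta)$-preserves it up to order $k$ has*
$$K\ge 2^{c\sqrt{k/\eta}}.$$

*(b) For every dataset with $n$ features and every $\eta>0$, some Gaussian generator $(2^k,\eta)$-preserves it up to order $k$.*

For slack $0<\eta\le 1/k$, the optimal worst-case distortion is thus $2^{\Theta(k)}$. With one bit of slack it is at least $2^{\Omega(\sqrt k)}$, and with $o(k)$ bits it is unbounded. The last range cannot be extended to $k$ bits, since independent columns then satisfy (1) for every binary dataset.

The lower bound rests on the following object. Write $\overline T=[n]\setminus T$.

**Definition.** An *enclosure system* consists of nonzero vectors $w_1,\dots,w_n\in\mathbb F_2^M$, a *wall* $\Omega\subseteq\mathbb F_2^M$, and *cells* $B_1,\dots,B_r\subseteq\mathbb F_2^M$ with these properties:

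- **(E1)** $[n]$ is partitioned into parts $J_1,J_2,J_3$, each of which indexes a spanning set of $\mathbb F_2^M$.
- **(E2)** Each cell contains a point that lies in no other cell.
- **(E3)** Each cell $B_j$ has a set $I_j\subseteq[n]$ indexing a basis, such that whenever $\xi\in B_j$, $i\in I_j$ and $\xi+w_i\notin B_j$, at least one of $\xi$ and $\xi+w_i$ lies in $\Omega$.

Its *parity table* has one row for each $x\in\mathbb F_2^n$ with $\sum_i x_iw_i=0$. For $z\in\mathbb F_2^M$, let $T_z=\{i:w_i\cdot z=1\}$.

**Theorem 2.** *For every enclosure system there are distinct $z_1,\dots,z_r\in\mathbb F_2^M$ such that every Gaussian generator satisfies*
$$\sum_{l=1}^r\mathrm{TC}_G(T_{z_l})\;\le\;|\Omega|\,\mathrm{TC}_G([n])+\sum_{j=1}^r\mathrm{TC}_G(\overline{I_j})+500\,Mr\sum_{a=1}^3\mathrm{TC}_G(\overline{J_a}). \tag{2}$$

For the parity table, the left side of (2) is at least $r-1$, while the right side equals $M|\Omega|$. We construct systems with $n=O(M)$ and $r/|\Omega|=2^{\Omega(M)}$. Appendix A gives the complete proofs.

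A simpler system already gives a nearly linear bound for a familiar dataset.

**Corollary 3.** *Let $M\ge4$, $n=2^M-1$ and $\eta\le10^{-4}/M$. Every Gaussian generator that $(K,\eta)$-preserves the table of Hamming codewords of length $n$ up to order $n$ has*
$$K\ge\frac{0.8\,n}{M(M+1)}.$$

**Process.** The exponential example is built as follows.

1. *Segment:* Split $\mathbb F_2^M$ into segments of 32 bits. Call a segment *light* if it contains at most one 1.
2. *Build the wall:* Let $\Omega$ consist of the points with unusually many light segments.
3. *Aim:* For each point, choose a basis in which every single step makes one segment light.
4. *Mix:* Combine these steps through a sparse invertible expanding matrix, so that any sum of exactly $s$ distinct steps lands in the wall.
5. *Tabulate:* Use three copies of each resulting vector and form the parity table.

**Computational Complexity.** The table has exponentially many rows, but a row can be sampled in $O(n^2)$ bit operations by multiplying random bits by a fixed matrix. This is the GCM recipe over $\mathbb F_2$. The lower bound holds regardless of the Gaussian generator's running time.

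## 5 Consequences and Applications

- **Mutual Information:** By the chain rule, $\mathrm{TC}(T)$ is a sum of fewer than $|T|$ terms of the form $I(X_i;X_U)$. Preserving all such terms up to order $k$, with slack $k^{-2}$, therefore also requires distortion $2^{\Omega(k)}$.
- **Continuous Data:** Replace each bit $X_i$ by $(-1)^{X_i}|Z_i|$, using independent standard normals $Z_i$. No total correlation changes. The lower bound thus holds for a source distribution whose features are standard normal and pairwise independent, so that all its multipole correlations are zero.
- **Determinant Inequalities:** Inequality (2) is an inequality between block principal minors of positive definite matrices, valid for all block sizes. Its Shannon-entropy counterpart fails by a factor exponential in the number of variables.

## 6 Call for Further Work

- **The Exponent:** Our constant $c$ is extremely small, so Theorem 1(a) is an asymptotic statement. The true base of the exponential is open.
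- **Larger Slack:** We do not know whether the exponent $\sqrt{k/\eta}$ is optimal when $\eta\gg1/k$.
- **Other Generators:** Some restriction on the maps $f_i$ is necessary, since arbitrary functions of a shared latent vector can produce any table. Intermediate classes, such as mixtures of a few Gaussians, are not covered here.

## 7 Conclusion

Gaussian generators can match all higher-order Pearson correlations, but this guarantee does not extend to total correlation even approximately. With unlimited latent dimension and free rescaling, the optimal worst-case distortion at order $k$ and small slack is $2^{\Theta(k)}$, already for binary data.

## A Formal Proof: Exponential Distortion of Total Correlation

### A.1 Theorems

We prove Theorem 2 in Step 1, Corollary 3 in Step 2, Theorem 1(a) in Step 3, and Theorem 1(b) in Step 4.

### A.2 Definitions

- Inequality (2) is homogeneous, so in Lemmas 2 and 3 and in Step 1 we use natural logarithms and measure total correlation in nats.
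- After an invertible linear change within each block, the covariance matrix $C$ of $G$ has identity diagonal blocks. Let $C_T$ be its principal submatrix on the blocks in $T$. Then $\mathrm{TC}_G(T)=-\frac12\log\det C_T$.
- Let $q(v)=v^\top Cv$, and let $v[i]$ denote block $i$ of $v$. If $v$ is supported on the blocks in $T$, the triangle inequality for $\sqrt q$ gives
$$q(v)\le\Big(\sum_{i\in T}\|v[i]\|\Big)^2\le|T|\,\|v\|^2. \tag{3}$$
- Let $\psi(\lambda)=\max\{0,\log\frac1{e\lambda}\}$. For a positive definite matrix $H$, let $\ell(H)=\operatorname{tr}\psi(H)$. This quantity is additive over direct sums.
- Let $R=\sum_{a=1}^3\mathrm{TC}_G(\overline{J_a})$ and $W=2^M$. By (E2), $r\le W$.

### A.3 Lemmas

**Lemma 1 (Parity Tables).** *The parity table $D$ of an enclosure system satisfies, in bits,*
$$\mathrm{TC}_D(T)=M-\operatorname{rank}\{w_i:i\notin T\}.$$
*In particular, $\mathrm{TC}_D([n])=M$ and $\mathrm{TC}_D(T_z)\ge1$ for $z\ne0$. The total correlation vanishes on pairs and on the sets $\overline{I_j}$, $\overline{J_a}$ and $J_a$.*

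*Proof.* The rows form a linear code. Its dual consists of the words $(w_i\cdot z)_i$, which are distinct for distinct $z$. The dual words supported in $T$ form a space of dimension $\nu(T)=M-\operatorname{rank}\{w_i:i\notin T\}$, so a random row $X$ has $H(X_T)=|T|-\nu(T)$.

By (E1), $\nu$ vanishes on every set that misses one of the three parts. Hence $H(X_i)=1$ and $\mathrm{TC}_D=\nu$. Finally, the vectors outside $T_z$ lie in the hyperplane $z^\perp$, and $I_j$ indexes a basis. ∎

**Lemma 2 (Small Eigenvalues Carry the Total Correlation).** *For every $T\subseteq[n]$,*
$$\ell(C_T)\le2\,\mathrm{TC}_G(T)\le\ell(C_T)+48R,$$
*and $C_T$ has at most $96R$ eigenvalues below $1/e$.*

*Proof.* Put $\varphi(\lambda)=\lambda-1-\log\lambda\ge0$ and $g(t)=|t|-\log(1+|t|)$. Since $C_T$ has unit diagonal, $2\,\mathrm{TC}_G(T)=\operatorname{tr}\varphi(C_T)$. We first check that, for all $\lambda>0$,
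$$g(\lambda-1)\le\varphi(\lambda),\qquad 0\le\varphi(\lambda)-\psi(\lambda)\le4g(\lambda-1). \tag{4}$$

For $\lambda\ge1$ we have $\psi(\lambda)=0$ and $\varphi(\lambda)=g(\lambda-1)$. For $\lambda=1-t$ with $0<t<1$, we have $t^2/4\le g(t)\le t^2/2\le\varphi(\lambda)$. It remains to show $0\le\varphi-\psi\le t^2$ in this range.

- If $\lambda\le1/e$, then $\varphi-\psi=\lambda\le t^2$.
- If $\lambda\ge1/e$, then $\psi=0$. The ratio $\varphi(1-t)/t^2=\sum_{j\ge2}t^{j-2}/j$ increases with $t$, and it is at most 1 at $\lambda=1/e$ by the previous case.

This proves (4).

Now let $E=C_T-I$. For $a=1,2,3$, obtain $E_a$ from $E$ by zeroing the rows and columns belonging to $J_a$. Obtain $E_0$ by keeping only the entries whose row and column belong to the same part. Then
$$E=E_1+E_2+E_3-E_0.$$
By (4), monotonicity and superadditivity,
$$\operatorname{tr}g(E_a)\le2\,\mathrm{TC}_G(\overline{J_a}),\qquad \operatorname{tr}g(E_0)\le2\sum_{a=1}^3\mathrm{TC}_G(J_a)\le R.$$

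The function $g$ is even and convex, so $\operatorname{tr}g$ is even and convex on symmetric matrices. Also $g(4t)\le16g(t)$, as one sees by differentiating. Therefore
$$\operatorname{tr}g(E)\le\frac14\sum_{a=0}^3\operatorname{tr}g(4E_a)\le4(2R+R)=12R.$$
Summing (4) over the eigenvalues of $C_T$ gives the first claim. Each eigenvalue below $1/e$ contributes at least $g(1-1/e)>1/8$ to $\operatorname{tr}g(E)$, which gives the second. ∎

**Lemma 3 (Growth of a Determinant).** *Let $Q$ and $H$ be positive definite, with $Q$ of size $u\times u$. If $\Phi^\top H\Phi\preceq\kappa Q$, then*
$$\log\det(Q+\Phi^\top\Phi)-\log\det Q\le\ell(H)+u\log(1+e\kappa).$$

*Proof.* The left side equals $\sum_j\log(1+\sigma_j^2)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the nonzero singular values of $\Phi Q^{-1/2}$. There are at most $u$ of them.

Write $\Phi Q^{-1/2}=H^{-1/2}Y$. The hypothesis says $\|Y\|^2\le\kappa$. Hence $\sigma_j^2\le\kappa/\lambda_j$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $H$. The claim follows from
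$$1+\kappa/\lambda\le(1+e\kappa)\max\{1,1/(e\lambda)\}.\qquad∎$$

**Lemma 4 (A Well-Conditioned Set of Checks).** *For every enclosure system there are distinct $z_1,\dots,z_r$ such that the matrix*
$$A_{jl}=\sum_{\xi\in B_j}(-1)^{\xi\cdot z_l}$$
*is invertible and satisfies $\|A^{-1}\|^2\le W$.*

*Proof.* Let $\tilde A$ be the $r\times W$ matrix defined by the same formula, with one column for every $z$. Let $F$ be the incidence matrix of cells and points. By (E2), $F$ contains the columns of the $r\times r$ identity matrix. Orthogonality of characters then gives $\tilde A\tilde A^\top=WFF^\top\succeq WI$.

Choose $r$ columns of $\tilde A$ that form a matrix $A$ with the largest absolute determinant. By Cramer's rule, $\tilde A=AY$ with all entries of $Y$ in $[-1,1]$. Thus $\|Y\|^2\le rW$ and $WI\preceq rW\,AA^\top$. It follows that $\|A^{-1}\|^2\le r\le W$. ∎

For the next two lemmas, fix an integer $s\ge2$. Put $N=2^{20}s$ and $M=32N=2^{25}s$, and split $[M]$ into $N$ segments of 32 positions.

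**Lemma 5 (A Sparse Invertible Expander).** *There is an invertible matrix $\Gamma\in\mathbb F_2^{M\times M}$ with at most nine ones per column such that, for every $x$ of Hamming weight $s$, the vector $\Gamma x$ has at least $4s$ segments of weight exactly one.*

*Proof.* For each column, draw eight independent uniform positions in $[M]$. Let $P$ be the matrix whose columns are the sums of the corresponding unit vectors.

Fix a set $X\subseteq[M]$ of $s$ column indices, and reveal their $8s$ draws in order. Call a draw a *repeat* if its segment contains an element of $X$ or an earlier draw. Given the past, a draw is a repeat with probability at most $9s/N$. The probability that some $X$ has at least $2s$ repeats is therefore at most
$$\binom Ms\binom{8s}{2s}\Big(\frac{9s}N\Big)^{2s}\le(e2^{25})^s(36e\,2^{-20})^{2s}=\Big(\frac{36^2e^3}{2^{15}}\Big)^s<1.$$
Fix draws for which no $X$ has that many repeats.

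For each $X$, at least $6s$ draws are not repeats. They lie in distinct segments that avoid $X$. Fewer than $2s$ of these segments also receive a repeat. So at least $4s$ segments contain exactly one draw and no element of $X$. For any diagonal matrix $\Delta$, the vector $(P+\Delta)\mathbf 1_X$ has weight one in each of these segments.

Finally, choose $\Delta_{11},\Delta_{22},\dots$ in turn so that every leading principal minor of $P+\Delta$ equals 1. This is possible because the $j$-th minor is affine in $\Delta_{jj}$, with the previous minor as its coefficient. Take $\Gamma=P+\Delta$. ∎

**Lemma 6 (A Small Wall Around Many Cells).** *There is an enclosure system with $M=2^{25}s$, at most $2^{315}s$ vectors, and $1\le|\Omega|\le2^{-s}r$.*

*Proof.* **The wall.** Call $0,e_1,\dots,e_{32}\in\mathbb F_2^{32}$ light. Let $\Omega$ be the set of points with at least $4s$ light segments. Then
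$$\frac{|\Omega|}{2^M}\le\binom N{4s}\Big(\frac{33}{2^{32}}\Big)^{4s}\le\Big(\frac{33e}{2^{14}}\Big)^{4s}\le2^{-28s}.$$

**The bases.** For $a\in\mathbb F_2^{32}$, the 33 vectors $a+\omega$ with $\omega$ light span $\mathbb F_2^{32}$, because $a+(a+e_j)=e_j$. Choose a basis among them as the columns of a matrix $L_a$. Then $a+L_ae_j$ is light for every $j$.

For $\xi=(\xi_1,\dots,\xi_N)\in\mathbb F_2^M$, put $L_\xi=\operatorname{diag}(L_{\xi_1},\dots,L_{\xi_N})$. The columns of $L_\xi\Gamma$ form a basis of $\mathbb F_2^M$. In every segment where $\Gamma x$ has weight one, $\xi+L_\xi\Gamma x$ is light. Lemma 5 therefore gives
$$\xi+L_\xi\Gamma x\in\Omega\qquad\text{whenever }|x|=s. \tag{5}$$

**The vectors.** Each column of $L_\xi\Gamma$ depends on at most nine segments of $\xi$. As $\xi$ varies, at most $M\,2^{9\cdot32}=2^{313}s$ distinct columns occur. List each of them three times, once in each part $J_a$. This gives (E1) with at most $2^{315}s$ vectors.

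**The cells.** Let $B_\xi=\{\xi+L_\xi\Gamma x:|x|\le s\}$, with the columns of $L_\xi\Gamma$ as its basis, indexed in $J_1$. A basis step can leave $B_\xi$ only from a point with $|x|=s$. Thus (5) gives (E3).

All these sets have the same size $b\le(eM/s)^s=(e2^{25})^s$. Since $s\ge2$, we have $2b\le2^{27s}$. Join distinct points $\xi,\xi'$ by an edge if $\xi'\in B_\xi$ or $\xi\in B_{\xi'}$. This graph has average degree at most $2(b-1)$. By Turán's theorem it has an independent set of size
$$r\ge\frac{2^M}{2b}\ge2^{M-27s}.$$
Keep the cells centered at these points. Each center lies in no other kept cell, which gives (E2). Finally, $|\Omega|\le2^{M-28s}\le2^{-s}r$. ∎

### A.4 Main Proof

#### Step 1: The Gaussian Inequality

Take $z_1,\dots,z_r$ and $A$ from Lemma 4, and write $T_l=T_{z_l}$. Let $U_l$ be the span of the eigenvectors of $C_{T_l}$ with eigenvalue below $1/e$, extended by zero outside $T_l$.

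Let $U$ be the space of tuples $v=(v_1,\dots,v_r)$ with $v_l\in U_l$, with norm $\|v\|^2=\sum_l\|v_l\|^2$. By Lemma 2, $u=\dim U\le96Rr$. We will show that
$$\sum_l\ell(C_{T_l})\le|\Omega|\,\ell(C)+\sum_j\ell(C_{\overline{I_j}})+9Mu. \tag{6}$$
If $u=0$, the left side is zero, so assume $u\ge1$. Determinants of quadratic forms on $U$ are taken in an orthonormal basis.

**The flow.** Define
$$\hat v(\xi)=\sum_l(-1)^{\xi\cdot z_l}v_l,\qquad y_j=\sum_{\xi\in B_j}\hat v(\xi)=\sum_lA_{jl}v_l.$$
Split $y_j=y_j'+y_j''$, where $y_j'$ is supported on the blocks in $I_j$ and $y_j''$ on those in $\overline{I_j}$.

The block $v_l[i]$ vanishes unless $w_i\cdot z_l=1$. Consequently,
$$\hat v(\xi+w_i)[i]=-\hat v(\xi)[i]. \tag{7}$$
Fix $i\in I_j$. The pairs $\{\xi,\xi+w_i\}$ partition $\mathbb F_2^M$. By (7), a pair inside $B_j$ contributes zero to $y_j[i]$. By (7) and (E3), a pair with exactly one point in $B_j$ contributes $\pm\hat v(\omega)[i]$, where $\omega$ is a point of that pair lying in $\Omega$.

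Different pairs give different points $\omega$. Applying Cauchy–Schwarz and summing over $i\in I_j$ yields
$$\|y_j'\|^2\le W\sum_{\omega\in\Omega}\|\hat v(\omega)\|^2. \tag{8}$$

**Three quadratic forms.** On $U$, define the positive definite forms
$$Q_0(v)=\sum_lq(v_l),\qquad Q_1(v)=Q_0(v)+\sum_{\omega\in\Omega}\|\hat v(\omega)\|^2,\qquad Q_2(v)=Q_1(v)+\sum_j\|y_j''\|^2.$$
The eigenvalues of $Q_0$ are the eigenvalues below $1/e$ of the matrices $C_{T_l}$. Hence
$$\sum_l\ell(C_{T_l})\le-\log\det Q_0. \tag{9}$$

**From $Q_0$ to $Q_1$.** Since the $z_l$ are distinct, Parseval's identity gives $\sum_\xi q(\hat v(\xi))=WQ_0(v)$. Apply Lemma 3 with $\Phi v=(\hat v(\omega))_{\omega\in\Omega}$, with $H$ the direct sum of $|\Omega|$ copies of $C$, and with $\kappa=W$. We obtain
$$\log\det Q_1-\log\det Q_0\le|\Omega|\,\ell(C)+u\log(4W). \tag{10}$$

**From $Q_1$ to $Q_2$.** Cauchy–Schwarz and Parseval give $q(y_j)\le W^2Q_0(v)$. By (3), (8) and $|I_j|=M\le W$, we also have $q(y_j')\le W^2Q_1(v)$. Therefore
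$$\sum_jq(y_j'')\le\sum_j\big(2q(y_j)+2q(y_j')\big)\le4W^3Q_1(v).$$
Apply Lemma 3 with $\Phi v=(y_j'')_j$, $H=\bigoplus_jC_{\overline{I_j}}$ and $\kappa=4W^3$. We obtain
$$\log\det Q_2-\log\det Q_1\le\sum_j\ell(C_{\overline{I_j}})+u\log(12W^3). \tag{11}$$

**A lower bound on $Q_2$.** By Lemma 4 and (8),
$$\|v\|^2\le W\sum_j\|y_j\|^2\le W\Big(W^2Q_1(v)+\sum_j\|y_j''\|^2\Big)\le W^3Q_2(v).$$
Hence
$$-\log\det Q_2\le u\log W^3. \tag{12}$$

Adding (9)–(12) proves (6), because $\log(48W^7)\le9M$. Applying Lemma 2 to both sides of (6) gives
$$2\sum_l\mathrm{TC}_G(T_l)\le2|\Omega|\,\mathrm{TC}_G([n])+2\sum_j\mathrm{TC}_G(\overline{I_j})+(48+864M)Rr.$$
This implies (2) and proves Theorem 2. ∎

#### Step 2: From the Inequality to Distortion

Consider an enclosure system with $1\le|\Omega|\le r$. Suppose that $G$ $(K,\eta)$-preserves its parity table at all orders. At least $r-1$ of the $z_l$ are nonzero. Multiplying (2) by $\alpha$ and using (1) and Lemma 1 gives
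$$(r-1)(1-\eta)\le|\Omega|(KM+\eta)+r\eta+1500Mr\eta.$$
Therefore
$$K\ge\frac{r-1-1503\,Mr\eta}{M|\Omega|}. \tag{13}$$

For Corollary 3, let $w_1,\dots,w_n$ be all nonzero vectors of $\mathbb F_2^M$, so that the parity table is the Hamming code. Since $3M\le n$, three consecutive runs of $M$ powers of a primitive element of $\mathbb F_{2^M}$ form disjoint bases. Distributing the remaining vectors arbitrarily gives (E1).

Take $\Omega=\{0,e_1,\dots,e_M\}$, and let the cells be all $r=n+1$ singletons. For each $\xi$, the vectors $\xi+\omega$ with $\omega\in\Omega$ contain a basis, and this basis satisfies (E3). Now (13) gives
$$K\ge\frac{n-0.1503(n+1)}{M(M+1)}\ge\frac{0.8\,n}{M(M+1)}.\qquad∎$$

#### Step 3: The Exponential Lower Bound

Take $c=2^{-646}$, and let $1/k\le\eta\le ck$. Set
$$s=\big\lfloor2^{-316}\sqrt{k/\eta}\big\rfloor\ge128,\qquad t=\lceil2^{40}s\eta\rceil.$$
Let $D_0$ be the parity table of the system in Lemma 6, with $n_0\le2^{315}s$ features. Since $\sqrt{k/\eta}\le k$,
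$$n_0t\le2^{315}s+2^{355}s^2\eta\le k.$$
Let $D$ consist of $t$ independent copies of $D_0$ side by side, with features indexed by $[n_0]\times[t]$. Pad it to $n$ features with independent uniform bits.

Suppose that $G$ $(K,\eta)$-preserves $D$ up to order $k$, with scale $\alpha$. For each $i\in[n_0]$, merge the blocks indexed by $\{i\}\times[t]$ into one block $G_i'$. For $T\subseteq[n_0]$,
$$\mathrm{TC}_{G'}(T)=\mathrm{TC}_G(T\times[t])-\sum_{i\in T}\mathrm{TC}_G(\{i\}\times[t]).$$
By superadditivity, the subtracted sum is at most $\sum_a\mathrm{TC}_G(J_a\times[t])$. This is at most $3\eta/\alpha$, because the features in each $J_a\times[t]$ are independent in $D$.

Since $\mathrm{TC}_D(T\times[t])=t\,\mathrm{TC}_{D_0}(T)$, the generator $G'$ $(K,4\eta/t)$-preserves $D_0$ at all orders, with scale $\alpha/t$. Our choice of $t$ gives $1503M\cdot4\eta/t<1/4$. Also $r-1\ge r/2$. Thus (13) and Lemma 6 yield
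$$K\ge\frac r{4M|\Omega|}\ge\frac{2^{s-27}}s\ge2^{s/2}\ge2^{c\sqrt{k/\eta}}.$$
This proves Theorem 1(a). ∎

#### Step 4: A Generator with Distortion $2^k$

Fix $D$ and $\eta>0$, and put $\alpha=\eta/(2^n\log_2n)$. For each $V\subseteq[n]$ with $2\le|V|\le k$, take an independent Gaussian vector $G^V$ indexed by $V$. Give it unit variances and equal pairwise correlations $-\rho_V/(|V|-1)$, where $0\le\rho_V<1$.

A principal submatrix of size $h\ge1$ has one eigenvalue
$$1-\rho_V\frac{h-1}{|V|-1},$$
and its other eigenvalues lie in $[1,2]$. For $h<|V|$, the displayed eigenvalue is at least $1/n$. Every proper subset of $V$ therefore has total correlation at most $\log_2n$ bits under $G^V$.

The total correlation of $V$ itself is continuous in $\rho_V$, equals zero at $\rho_V=0$, and tends to infinity as $\rho_V\to1$. Choose $\rho_V$ so that it equals $\mathrm{TC}_D(V)/\alpha$.

Let $G_i$ collect coordinate $i$ of every $G^V$ with $i\in V$. Total correlation adds over these independent vectors. Hence, for $|T|\le k$,
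$$\sum_{V\subseteq T}\mathrm{TC}_D(V)\le\alpha\,\mathrm{TC}_G(T)\le\sum_{V\subseteq T}\mathrm{TC}_D(V)+\eta.$$
By nonnegativity and monotonicity, the sum lies between $\mathrm{TC}_D(T)$ and $2^k\,\mathrm{TC}_D(T)$. This proves Theorem 1(b). ∎
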